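# Inference for Time-Varying Nonparanormal Graphical Models Without Entropy Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the main results of Lu, Kolar and Liu (2018) on testing edges in time-varying nonparanormal graphical models. Their limit theorem for the score statistic follows from two variance computations, under weaker hypotheses. Their uniform results reduce to one maximal inequality, which we prove by summation by parts, with no covering numbers, chaining or peeling. We also show that the uniform results are false as printed: the bootstrap test can reject a true null with probability tending to one, and the estimation rate fails at the boundary. We prove these results in corrected form.

## 1. Introduction

We revisit the problem of testing for edges in a graph that changes with an index variable. The data are independent copies of $Y=(X,Z)\in\mathbb R^d\times(0,1)$, where

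$$(f_1(X_1),\dots,f_d(X_d))\mid Z=z\ \sim\ N(0,\Sigma(z)). \tag{1}$$

Here the $f_a$ are unknown strictly increasing functions and $\Sigma(z)$ is a correlation matrix. The edges at index $z$ are the nonzero off-diagonal entries of $\Omega(z)=\Sigma(z)^{-1}$.

Lu, Kolar and Liu (2018), henceforth LKL, estimate $\Sigma(z)$ through a kernel smoothed Kendall's tau. They combine it with any sufficiently accurate estimator of $\Omega(z)$ to form a score statistic. Their central result is the validity of this score test (their Theorem 1). They extend it to many edges and index values (their Theorems 3 and 4) and prove a uniform estimation rate (their Theorem 5). The proofs use six covering number lemmas, peeling over bandwidths, the inequalities of Talagrand, Major, Dudley and Borell, and coupling theorems for suprema of empirical processes.

This paper makes two contributions. The first is to remove that machinery, using three observations.

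- The remainder in a single score is a sum of entrywise remainders with deterministic weights of bounded total mass. Markov's inequality therefore suffices, and no maximum over entries is needed. This proves their Theorem 1 in full, and removes its conditions on dimension and sparsity.
- Summation by parts bounds a kernel weighted sum by unweighted sums over blocks of consecutive observations. There are at most $n^2$ blocks, whatever the index and bandwidth. One moment bound then controls the estimator and the bootstrap together.
- The factor $\log n$ paid for counting blocks is absorbed by the bias, so peeling is unnecessary.

The second contribution is a correction. Their Theorems 3, 4 and 5 cannot be proved as printed, and Section 5 gives counterexamples. We prove their Theorems 3 and 4 for the same test statistic with a linearized bootstrap and an explicit error bound. We prove their Theorem 5 with a boundary term.

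### 1.1 Related Literature

The score statistic, the algebra that linearizes it, and the bias computation are from LKL (their Lemmas 13, 19 and 21). We reprove what we use. Rank-based inference for static graphs is developed in Barber and Kolar (2018) and Gu et al. (2015).

Uniform-in-bandwidth rates for kernel estimators and conditional $U$-statistics are due to Einmahl and Mason (2005) and Dony and Mason (2008). Derumigny and Fermanian (2019) give uniform exponential bounds for the conditional Kendall's tau. The closest general theory is that of Chen and Kato (2020), and our corrected bootstrap is an instance of their jackknife multiplier bootstrap; see also Chen (2018). These uniform bounds all rely on inequalities for VC-type function classes. Imai and Koike (2025) prove maximal inequalities for finitely many size-dependent kernels.

Our individual tools are classical. Integration by parts against a kernel of bounded variation goes back to Nadaraya (1965). For decoupling and symmetrization, see de la Peña and Giné (1999). Appendix D is the interpolation argument of Chernozhukov et al. (2013), written out for bounded vectors. Beyond textbook probability, we quote only Nazarov's Gaussian anti-concentration inequality.

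### 1.2 Notation

We take $n\ge4$ and $d\ge2$, and the model may depend on $n$. For a matrix $A$, $A_j$ is its $j$-th column, $\|A\|_1=\max_j\|A_j\|_1$ and $\|A\|_{\max}=\max_{a,b}|A_{ab}|$. The law of $Y$ is $P$. The multipliers $\xi_1,\dots,\xi_n$ are independent $N(0,1)$ variables, independent of the data, and $\mathbb P_\xi$ is probability given the data. We write $\mathbb G_n[J]=n^{-1/2}\sum_i(J(Y_i)-\mathbb EJ)$ and

$$\mathbb U_n[g]=\frac{1}{n(n-1)}\sum_{i\ne i'}g(Y_i,Y_{i'}),\qquad \mathbb U_n^\xi[g]=\frac{1}{n(n-1)}\sum_{i\ne i'}(\xi_i+\xi_{i'})g(Y_i,Y_{i'}).$$

For a bandwidth $h\in(0,1)$ we put $m=nh$ and $\lambda=\sqrt{L/m}$, where $L=\log(dn)$ unless stated otherwise. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $K,\underline f,\bar f,M_\sigma,M,\theta_{\min}$ below. As in LKL, these are fixed.

## 2. Preliminaries

Let $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$, and let $\tau_{ab}(z)=\frac2\pi\arcsin\Sigma_{ab}(z)$. We usually suppress $z$ and $h$. For $y=(x,t)$ and $y'=(x',t')$, define

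$$\omega=K_h(t-z)K_h(t'-z),\quad \varphi_{ab}=\operatorname{sign}(x_a-x_a')\operatorname{sign}(x_b-x_b'),\quad g_{ab}=\omega(\varphi_{ab}-\tau_{ab}).$$

With $D=\mathbb U_n[\omega]$ and $N_{ab}=\mathbb U_n[g_{ab}]$, the estimator of LKL is

$$\widehat\tau_{ab}=\frac{\mathbb U_n[\omega\varphi_{ab}]}{D}=\tau_{ab}+\frac{N_{ab}}D,\qquad \widehat\Sigma_{ab}=\sin\Big(\frac\pi2\widehat\tau_{ab}\Big). \tag{2}$$

We set $\widehat\tau=I$ if $D=0$. The diagonal is estimated without error almost surely, so only $a\ne b$ matters.

For a bounded symmetric $g$ and $\ell\in\{1,2\}$, let

$$H_\ell[g]=\frac1{n(n-1)}\sum_{i\ne i'}\iint g\,d\mu_i\,d\nu_{i'},\qquad \mu_i=\delta_{Y_i}-P,\quad \nu_{i}=\begin{cases}P,&\ell=1,\\ \delta_{Y_{i}}-P,&\ell=2.\end{cases}$$

Define $H^\xi_\ell[g]$ in the same way with $\mu_i=\xi_i\delta_{Y_i}$. Expanding $\delta_{Y_i}=P+(\delta_{Y_i}-P)$ gives the Hoeffding decomposition and its multiplier version:

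$$\mathbb U_n[g]=\mathbb E\,\mathbb U_n[g]+2H_1[g]+H_2[g],\qquad \mathbb U_n^\xi[g]=2H_1^\xi[g]+2H_2^\xi[g]. \tag{3}$$

## 3. Inferential Methods

### 3.1 Edge Presence Testing

Let $\widehat\Omega(z)$ be an estimator of $\Omega(z)$, jointly measurable in $z$ and the data. Let $\widehat\Omega_{k\setminus j}$ be its $k$-th column with the $j$-th entry set to zero. For a triple $u=(z,j,k)$ with $j\ne k$, the score for $H_0:\Omega_{jk}(z)=0$ is

$$\widehat S_u=\widehat\Omega_j^T\big(\widehat\Sigma\,\widehat\Omega_{k\setminus j}-e_k\big). \tag{4}$$

Its leading term is described by

$$J_u(y)=\Omega_j^T\Theta(y)\,\Omega_k,\qquad \Theta_{ab}(y)=\pi\cos\Big(\frac\pi2\tau_{ab}\Big)\sqrt h\;\mathbb E\,g_{ab}(y,Y). \tag{5}$$

Here $\Theta$ is the matrix in equations (11)–(12) of LKL.

### 3.2 Super-Graph and Uniform Edge Presence Testing

Let $E^c$ be the nonempty set of non-edges of a given graph, and let $\mathcal T=[z_L,z_U]\times E^c$. The null hypothesis is that $\Omega_{jk}(z)=0$ for all $(z,j,k)\in\mathcal T$. The super-graph test is the case $z_L=z_U$. The test statistic of LKL is

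$$W=\sqrt{nh}\,\sup_{u\in\mathcal T}D\,\widehat S_u. \tag{6}$$

They calibrate it by the conditional quantiles of

$$\sqrt{nh}\,\sup_{u\in\mathcal T}2\,\mathbb U_n^\xi[\omega]\,\widehat\Omega_j^T\big(\widehat\Sigma^B\widehat\Omega_{k\setminus j}-e_k\big),\qquad \widehat\Sigma^B_{ab}=\sin\Big(\frac\pi2\,\frac{\mathbb U_n^\xi[\omega\varphi_{ab}]}{\mathbb U_n^\xi[\omega]}\Big). \tag{7}$$

Their Lemma 24 asserts that $2\mathbb U_n^\xi[\omega]$ is close to the squared density of $Z$. But given the data it is a centered Gaussian variable, and (7) fails as a result. We instead linearize before inserting the multipliers:

$$W^B=\sqrt{nh}\,\sup_{u\in\mathcal T}\widehat\Omega_j^T\widehat B\,\widehat\Omega_{k\setminus j},\qquad \widehat B_{ab}=\frac\pi2\cos\Big(\frac\pi2\widehat\tau_{ab}\Big)\,\mathbb U_n^\xi\big[\omega(\varphi_{ab}-\widehat\tau_{ab})\big]. \tag{8}$$

The test rejects when $W>\widehat c_\alpha$, where $\widehat c_\alpha=\inf\{t:\mathbb P_\xi(W^B\le t)\ge1-\alpha\}$.

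## 4. Theoretical Properties

The first three assumptions are those of LKL and hold throughout.

**Assumption 4.1 (Density)** *On $(0,1)$, the density $f_Z$ of $Z$ takes values in $[\underline f,\bar f]\subset(0,\infty)$ and has an $\bar f$-Lipschitz derivative.*

**Assumption 4.2 (Smoothness)** *Each $\Sigma_{ab}(\cdot)$ has an $M_\sigma$-Lipschitz derivative.*

**Assumption 4.3 (Kernel)** *$K$ is a symmetric density that vanishes outside $[-1,1]$ and has finite total variation $\mathrm{TV}(K)$ on $\mathbb R$. Jumps are allowed.*

Since $f_Z$ and $\Sigma_{ab}$ are bounded, their first derivatives are bounded by $C$. The next two assumptions concern only the tested triples $u=(z,j,k)$.

**Assumption 4.4 (Input rates)** *With probability at least $1-p_n$, at every tested $z$,*

$$\|\widehat\Sigma-\Sigma\|_{\max}\le r_{1n},\qquad \|\widehat\Omega-\Omega\|_1\le r_{2n},\qquad \|\widehat\Sigma\widehat\Omega-I\|_{\max}\le r_{3n}.$$

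**Assumption 4.5 (Nondegeneracy)** *For every tested $u$, $\|\Omega(z)\|_1\le M$ and $\mathbb EJ_u^2\ge\theta_{\min}>0$.*

LKL take $p_n=1/d$, which tends to zero in their high-dimensional regime. Their hypotheses imply Assumption 4.5 because $\|\Omega_j\|_2\ge\Omega_{jj}\ge1$. If $\|\Omega(z)\|_1\le M$, the eigenvalues of $\Sigma(z)$ are at least $1/M$, so

$$|\Sigma_{ab}(z)|\le1-1/M\qquad(a\ne b). \tag{9}$$

### 4.1 Validity of Tests

**Theorem 1 (Edge presence test)** *Let $u=(z,j,k)$ with $z\in(0,1)$ fixed and $\Omega_{jk}(z)=0$. Suppose that Assumptions 4.4 and 4.5 hold with $p_n\to0$, and that*

$$nh\to\infty,\qquad nh^5\to0,\qquad \sqrt{nh}\,r_{2n}(r_{1n}+r_{3n})\to0.$$

*Then $\sqrt{nh}\,\widehat S_u/\sigma_u\rightsquigarrow N(0,1)$, where $\sigma_u^2=f_Z(z)^{-4}\operatorname{Var}J_u(Y)$.*

This contains Theorem 1 of LKL. That theorem also requires $\log(dn)+s^3=o(\sqrt{nh})$, where $s$ is the column sparsity of $\Omega$. The proof is in Appendix B.1 and uses neither Appendix C nor Appendix D.

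**Theorem 2 (Super-graph and uniform tests)** *Let $[z_L,z_U]\subset[h,1-h]$. Under Assumptions 4.4 and 4.5 and the null hypothesis,*

$$\sup_{\alpha\in(0,1)}\big|\mathbb P(W>\widehat c_\alpha)-\alpha\big|\le C\kappa+p_n, \tag{10}$$

*where*

$$\kappa=\Big(\frac{L^7}{nh}\Big)^{1/8}+\sqrt{nhL}\,\big\{h^2+r_{2n}(r_{1n}+r_{3n})\big\}+Lr_{2n}.$$

The proof is in Appendix B.2.

To compare with Theorems 3 and 4 of LKL, note that their hypotheses make $L^7/(nh)$, $\sqrt{nh^5}$ and $\sqrt{nh}\,r_{2n}(r_{1n}+r_{3n})$ all $O(n^{-\epsilon})$. They also force $r_{1n}\ge c/\sqrt{nh}$ for large $n$. Indeed, Theorem 1 with $\widehat\Omega=\Omega$ shows that $\sqrt{nh}\,\Omega_j^T(\widehat\Sigma-\Sigma)\Omega_k$ is asymptotically normal with variance bounded below, while its modulus is at most $M^2\sqrt{nh}\,r_{1n}$ with probability at least $1/2$.

Hence $r_{2n}=O(n^{-\epsilon})$, and the bound (10) is $O(n^{-\epsilon/8}+Ln^{-\epsilon})+1/d$. This is their polynomial rate whenever $n^a\le d\le\exp(n^b)$ for fixed $a>0$ and $b<\epsilon$. Proposition 4(b) shows that some restriction on $d$ is needed on each side.

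### 4.2 Consistency of Estimation

**Theorem 3 (Uniform rate)** *Suppose that (9) holds for all $z$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $z,h\in(0,1)$,*

$$\|\widehat\Sigma(z)-\Sigma(z)\|_{\max}\le C\left(h^2+\sqrt{\frac{\log(d/(h\delta))}{nh}}+h\,\mathbb 1\{z\notin[h,1-h]\}\right). \tag{11}$$

Away from the boundary this gives Theorem 5 of LKL on any bandwidth range $[h_l,h_u]$ with $h_u\ge2h_l$, without its $\log\log(h_u/h_l)$ term. Their statement omits (9), but their proof uses it, and it enters their constant through their equation (99). Our proof is in Appendix A.

## 5. Counterexamples

**Proposition 4** *For any kernel satisfying Assumption 4.3, the following hold.*

*(a) For any fixed $0<z_L\le z_U<1$, there are null models and estimators meeting all hypotheses of Theorems 3 and 4 of LKL for which their tests reject with probability tending to one, at every fixed level.*

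*(b) Under those hypotheses, the same can happen to the test calibrated by (8) when $z_L=z_U$ and $\log d$ is a power of $n$. Also, the term $p_n$ in (10) cannot be removed.*

*(c) Without its boundary term, (11) is false, and so is Theorem 5 of LKL.*

The proof is in Appendix E.

## 6. Discussion

The maximal inequality uses only that the functions $\varphi_{ab}$ are bounded, so it applies to other bounded $U$-statistics of order two. It does use that the index is one-dimensional. We have not revisited the variance estimator, the CLIME analysis or the minimax lower bound of LKL, which are separate arguments.

## Appendix A. Proof of Estimation Consistency

We need one lemma for the means and one for the fluctuations.

**Lemma 5 (Means)** *Suppose that (9) holds at $z$ and $h\le c$. Then $\underline f^2/4\le\mathbb ED\le\bar f^2$ and*

$$\mathbb EN_{ab}=\tau_{ab}'(z)\,\mathbb E[K_h(Z-z)]\,\mathbb E[(Z-z)K_h(Z-z)]+O(h^2)=O(h). \tag{12}$$

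*If $z\in[h,1-h]$, then $\mathbb ED=f_Z(z)^2+O(h)$ and $\mathbb EN_{ab}=O(h^2)$.*

**Proof** We have $\mathbb ED=(\int K(v)f_Z(z+hv)\,dv)^2$, and one of the two halves of $(z-h,z+h)$ lies in $(0,1)$. This gives the claims on $D$.

Given $Z_1=t$ and $Z_2=t'$, the difference of the two latent vectors is $N(0,\Sigma(t)+\Sigma(t'))$. For $|t-z|,|t'-z|\le h$, Sheppard's formula and a Taylor expansion give

$$\mathbb E[\varphi_{ab}\mid t,t']=\frac2\pi\arcsin\frac{\Sigma_{ab}(t)+\Sigma_{ab}(t')}2=\tau_{ab}(z)+\tau_{ab}'(z)\frac{t+t'-2z}2+O(h^2).$$

This proves (12). In the interior, $\mathbb E[(Z-z)K_h(Z-z)]=h\int vK(v)f_Z(z+hv)\,dv=O(h^2)$ by the symmetry of $K$. ∎

**Lemma 6 (Maximal inequality)** *Let $L$ be any number at least $\log(dn)$. With probability at least $1-e^{-L}$,*

$$|H_\ell[\omega\varphi]|+|H_\ell^\xi[\omega\varphi]|\le C\Big(\frac L{nh}\Big)^{\ell/2}$$

*simultaneously for $\ell\in\{1,2\}$, $z\in(0,1)$, $h\ge L/n$ and $\varphi\in\{1\}\cup\{\varphi_{ab}:a\neq b\}$.*

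The proof is in Appendix C. By linearity, the same bounds hold with $g_{ab}$ in place of $\omega\varphi$.

**Proof of Theorem 3** Take $L=\log(dn/\delta)$ and work on the event of Lemma 6. If $h$ and $\lambda$ are both at most $c$, then (3) and Lemma 5 give $D\ge\underline f^2/8$ and $|N_{ab}|\le|\mathbb EN_{ab}|+C\lambda$. By (2),

$$\|\widehat\Sigma-\Sigma\|_{\max}\le C\big(h^2+\lambda+h\,\mathbb 1\{z\notin[h,1-h]\}\big).$$

Otherwise this bound is trivial, since the left side is at most $2$. Finally, $\log(nh^5)\le nh^5$ gives

$$\lambda^2=\frac{\log(nh^5)+5\log(1/h)+\log(d/\delta)}{nh}\le h^4+\frac{5\log(d/(h\delta))}{nh}.\qquad∎$$

## Appendix B. Asymptotic Properties of the Test Statistics

For $y=(x,t)$, definition (5) factors as $J_u(y)=h^{-1/2}K\big(\frac{t-z}h\big)A_u(x)$, where

$$A_u(x)=\pi\sum_{a\ne b}\Omega_{aj}\Omega_{bk}\cos\Big(\frac\pi2\tau_{ab}\Big)\,\mathbb E\big[K_h(Z-z)(\varphi_{ab}(x,X)-\tau_{ab})\big]. \tag{13}$$

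Since $\sum_{a,b}|\Omega_{aj}\Omega_{bk}|\le M^2$, we have $|A_u|\le C$. With Lemma 5 this gives, for $z\in[h,1-h]$ and $h\le c$,

$$|J_u|\le Ch^{-1/2},\qquad |\mathbb EJ_u|\le Ch^{5/2},\qquad \theta_{\min}/2\le\operatorname{Var}J_u\le C. \tag{14}$$

**Lemma 7 (Linearization)** *On the event of Assumption 4.4, for every tested $u$ with $\Omega_{jk}(z)=0$ and $D>0$,*

$$\big|\sqrt m\,D\widehat S_u-\mathbb G_n[J_u]\big|\le C\sqrt m\Big\{Dr_{2n}(r_{1n}+r_{3n})+\sum_{a\ne b}|\Omega_{aj}\Omega_{bk}|R_{ab}\Big\},$$

*where $R_{ab}=|\mathbb EN_{ab}|+|H_2[g_{ab}]|+N_{ab}^2/D$.*

**Proof** The vector $v=\widehat\Omega_{k\setminus j}-\Omega_k$ has $v_j=0$ and $\|v\|_1\le r_{2n}$. Hence

$$\widehat S_u=\Omega_j^T(\widehat\Sigma-\Sigma)\Omega_k+(\widehat\Omega_j-\Omega_j)^T(\widehat\Sigma-\Sigma)\Omega_k+(\widehat\Sigma\widehat\Omega_j-e_j)^Tv.$$

The last two terms are bounded by $Mr_{1n}r_{2n}$ and $r_{2n}r_{3n}$. For the first, (2) gives

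$$D(\widehat\Sigma_{ab}-\Sigma_{ab})=\frac\pi2\cos\Big(\frac\pi2\tau_{ab}\Big)N_{ab}+O(N_{ab}^2/D).$$

Now expand $N_{ab}$ by (3) and use $\sqrt m\,\pi\cos(\frac\pi2\tau_{ab})H_1[g_{ab}]=\mathbb G_n[\Theta_{ab}]$. ∎

### B.1 Proof of Theorem 1

Let $g$ be $\omega$ or $g_{ab}$, so that $|g|\le2\omega$. Then $H_1[g]$ is an average of $n$ independent centered terms of variance at most $4\bar f^2\,\mathbb EK_h(Z-z)^2\le C/h$. Likewise, $H_2[g]$ is an average of $\binom n2$ uncorrelated centered terms of variance at most $\mathbb Eg^2\le C/h^2$. Thus

$$\mathbb EH_1[g]^2\le C/m,\qquad \mathbb EH_2[g]^2\le C/m^2.$$

By (3) and Lemma 5, $D=f_Z(z)^2+o_P(1)$ and $\mathbb EN_{ab}^2\le C(h^4+1/m)$. The weights in Lemma 7 are deterministic and sum to at most $M^2$, so

$$\mathbb E\Big[\mathbb 1\{D\ge\underline f^2/2\}\sum_{a\ne b}|\Omega_{aj}\Omega_{bk}|R_{ab}\Big]\le C(h^2+1/m)=o(m^{-1/2}).$$

Markov's inequality and Lemma 7 give $\sqrt m\,D\widehat S_u=\mathbb G_n[J_u]+o_P(1)$. By (14), $\|J_u\|_\infty=o(\sqrt n)$ and $\operatorname{Var}J_u$ is bounded below. The theorems of Lindeberg and Slutsky finish the proof. ∎

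### B.2 Proof of Theorem 2

We use the following lemma, proved in Appendix D. Write $F_\Gamma$ for the distribution function of the largest coordinate of an $N(0,\Gamma)$ vector.

**Lemma 8 (Gaussian approximation)** *Let $1\le L^7\le m$ and $\log q\le4L$. Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^q$ with $\|V_i\|_\infty\le C_0/\sqrt m$, and put $\Gamma=n\mathbb EV_1V_1^T$. Let $\Gamma'$ be a deterministic covariance matrix with diagonal in $[1/C_0,C_0]$ and $\|\Gamma'-\Gamma\|_{\max}\le C_0\sqrt{L/m}$. Then $F_{\Gamma'}$ is $C\sqrt L$-Lipschitz and*

$$\sup_t\Big|\mathbb P\Big(\max_u\sum_iV_{iu}\le t\Big)-F_{\Gamma'}(t)\Big|\le C(L^7/m)^{1/8},$$

*where $C$ depends only on $C_0$.*

We may assume $\kappa\le c$. Then $L^7\le m$, $r_{2n}\le1$, and $h^2\le\lambda\le\kappa^4$. Moreover,

$$\sqrt m\,\big\{h^2+\lambda^2+r_{2n}(r_{1n}+r_{3n}+\lambda)\big\}\le\eta:=\kappa/\sqrt L. \tag{15}$$

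Let $\mathcal A$ be the event on which

- the bounds of Lemma 6 hold;
- $\max_i|\xi_i|$ and $|n^{-1/2}\sum_i\xi_i|$ are at most $2\sqrt L$;
- $|Z_i-Z_{i'}|>n^{-3}$ for all $i\ne i'$.

A union bound gives $\mathbb P(\mathcal A^c)\le C/n$. In Steps 1 and 2 we work on $\mathcal A$ and on the event of Assumption 4.4.

**Step 1 (Linearization).** By (3) and Lemmas 5 and 6, $c\le D\le C$ and $|N_{ab}|\le C\lambda$ at all tested $z$. Lemma 7 and (15) give $|W-\sup_u\mathbb G_n[J_u]|\le C\eta$. For the bootstrap, the same bounds give

$$\mathbb U_n^\xi[\omega(\varphi_{ab}-\widehat\tau_{ab})]=\mathbb U_n^\xi[g_{ab}]-\frac{N_{ab}}D\,\mathbb U_n^\xi[\omega]=2H_1^\xi[g_{ab}]+O(\lambda^2).$$

Therefore $\widehat B_{ab}=\pi\cos(\frac\pi2\tau_{ab})H_1^\xi[g_{ab}]+O(\lambda^2)=O(\lambda)$. Replacing $\widehat\Omega_j$ and $\widehat\Omega_{k\setminus j}$ in (8) by $\Omega_j$ and $\Omega_k$ costs $O(\sqrt m\,r_{2n}\lambda)$. Hence

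$$\Big|W^B-\sup_un^{-1/2}\sum_i\xi_iJ_u(Y_i)\Big|\le C\eta.$$

**Step 2 (Discretization).** Take an evenly spaced grid in $[z_L,z_U]$ with mesh at most $1/(dn^3)$ and at most $2dn^3$ points. Let $\mathcal T_0$ be its product with $E^c$, so that $\log|\mathcal T_0|\le4L$. Given $u=(z,j,k)\in\mathcal T$, let $u'=(z',j,k)$ with $z'$ a nearest grid point. Then $|\tau_{ab}(z)-\tau_{ab}(z')|\le C|z-z'|$, and

$$\|\Omega(z)-\Omega(z')\|_1\le M^2\|\Sigma(z)-\Sigma(z')\|_1\le Cd|z-z'|,$$

$$\int|K_h(t-z)-K_h(t-z')|\,dt\le\mathrm{TV}(K)\,|z-z'|/h.$$

So (13) gives $\|A_u-A_{u'}\|_\infty\le C/n$. On $\mathcal A$, the $n$ intervals with endpoints $(Z_i-z)/h$ and $(Z_i-z')/h$ are disjoint. The absolute increments of $K$ over them therefore sum to at most $\mathrm{TV}(K)$. It follows that

$$n^{-1/2}\sum_i|J_u(Y_i)-J_{u'}(Y_i)|\le C/\sqrt m.$$

For $u\in\mathcal T_0$ put $V_{iu}=n^{-1/2}(J_u(Y_i)-\mathbb EJ_u)$. Let $T=\max_{u}\sum_iV_{iu}$ and $T^B=\max_{u}\sum_i\xi_iV_{iu}$. In either supremum of Step 1, passing to the grid costs $O(\sqrt{L/m})$, and the means $\mathbb EJ_u$ contribute $O(\sqrt m\,h^2)$ by (14). Thus

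$$|W-T|+|W^B-T^B|\le C\eta. \tag{16}$$

**Step 3 (Quantiles).** Given the data, $T^B$ has distribution function $F_{\widehat\Gamma}$, where $\widehat\Gamma=\sum_iV_iV_i^T$. Put $\Gamma=\mathbb E\widehat\Gamma$ and $F=F_\Gamma$. By (14), each entry of $\widehat\Gamma$ is a sum of independent terms bounded by $C/m$, with total variance at most $C/m$. Bernstein's inequality and a union bound give $\|\widehat\Gamma-\Gamma\|_{\max}\le C\lambda$ with probability at least $1-1/n$.

Apply Lemma 8 with $\Gamma'=\Gamma$, and again with $\Gamma'$ equal to any such value of $\widehat\Gamma$. It shows that both $F_{\widehat\Gamma}$ and the distribution function of $T$ are uniformly within $C\kappa$ of $F$.

By Markov's inequality, $\mathbb P_\xi(\mathcal A^c)\le n^{-1/2}\le\kappa$ except with probability $Cn^{-1/2}$. Recall that $F$ is $C\sqrt L$-Lipschitz and $\sqrt L\eta=\kappa$. By (16), outside a set of data of probability $p_n+C\kappa$,

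$$|F(W)-F(T)|\le C\kappa,\qquad \sup_t|\mathbb P_\xi(W^B\le t)-F(t)|\le C\kappa.$$

The second bound and the continuity of $F$ give $|F(\widehat c_\alpha)-(1-\alpha)|\le C\kappa$. For such data, the test rejects if $F(T)>1-\alpha+C\kappa$ and accepts if $F(T)<1-\alpha-C\kappa$. The law of $F(T)$ is within $C\kappa$ of the uniform law in Kolmogorov distance, and (10) follows. ∎

## Appendix C. Concentration of $U$-statistics

We prove Lemma 6. Fix one of $H_1,H_2,H_1^\xi,H_2^\xi$, with its order $\ell$ and its measures $\mu_i,\nu_i$. For finite signed measures $\mu,\nu$, let

$$Q(\mu,\nu)=\sup_{z,h,\varphi}\ \frac{(nh/L)^{\ell/2}}{n^2}\Big|\iint\omega\varphi\,d\mu\,d\nu\Big|,$$

with the ranges stated in the lemma. This is a seminorm in each argument.

**Step 1 (Decoupling and symmetrization).** An ordered pair $i\ne i'$ lies in $S\times S^c$ for exactly a quarter of the sets $S\subset\{1,\dots,n\}$. So the normalized supremum in the lemma is at most $8$ times the average over $S$ of

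$$Q_S=Q\Big(\sum_{i\in S}\mu_i,\ \sum_{i\notin S}\nu_i\Big).$$

By the inequalities of Minkowski and Markov, it suffices to show $\mathbb EQ_S^L\le C^L$ for each $S$.

For any seminorm, Jensen's inequality and the usual symmetrization give

$$\Big\|\sum P\Big\|^L\le\mathbb E\Big\|\sum\delta_{Y_i}\Big\|^L,\qquad \mathbb E\Big\|\sum(\delta_{Y_i}-P)\Big\|^L\le(2\pi)^{L/2}\,\mathbb E\Big\|\sum\xi_i\delta_{Y_i}\Big\|^L.$$

The two arguments of $Q_S$ are independent, so we can apply these bounds to each, conditionally on the other. We may therefore assume $\mu_i=\xi_i\delta_{Y_i}$ and $\nu_i=\xi_i^{\ell-1}\delta_{Y_i}$.

**Step 2 (Summation by parts).** With $w_i=K((Z_i-z)/h)$, the integral in $Q_S$ is now

$$h^{-2}\sum_{i\in S,\,i'\notin S}w_iw_{i'}\,\xi_i\xi_{i'}^{\ell-1}\varphi(Y_i,Y_{i'}).$$

Order each of $S$ and $S^c$ by the values $Z_i$, and call a nonempty set of consecutive elements a *block*. Label the elements of $S$ with $Z_i$ in the window $[z-h,z+h]$ as $1,\dots,p$, in order, and put $w_{p+1}=0$. For any numbers $a_i$,

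$$\Big|\sum_{i\le p}w_ia_i\Big|=\Big|\sum_{r\le p}(w_r-w_{r+1})\sum_{i\le r}a_i\Big|\le\mathrm{TV}(K)\max_{r\le p}\Big|\sum_{i\le r}a_i\Big|.$$

Apply this in each index. The integral is at most $h^{-2}\,\mathrm{TV}(K)^2\max|B_{I,I',\varphi}|$ in modulus, where the maximum is over blocks $I\subset S$ and $I'\subset S^c$ inside the window, and

$$B_{I,I',\varphi}=\sum_{i\in I,\,i'\in I'}\xi_i\xi_{i'}^{\ell-1}\varphi(Y_i,Y_{i'}).$$

These sums do not involve $z$ or $h$. There are at most $n^4d^2\le e^{4L}$ of them in all.

**Step 3 (Block sums).** Condition on the data, and write $\|\cdot\|_L$ for the moment norm of order $L\ge2$. A centered Gaussian variable with standard deviation $\sigma$ has norm at most $\sigma\sqrt L$. For $\ell=1$, this gives $\|B\|_L\le\sqrt{L|I|}\,|I'|$. For $\ell=2$, use it twice, with Minkowski's inequality in between:

$$\|B\|_L^2\le L\sum_{i\in I}\Big\|\sum_{i'\in I'}\xi_{i'}\varphi(Y_i,Y_{i'})\Big\|_L^2\le L^2|I||I'|.$$

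Bounding a maximum by a sum, we obtain

$$\mathbb E_\xi R^L\le e^{4L},\qquad\text{where}\quad R=\max_{I,I',\varphi}\frac{|B_{I,I',\varphi}|}{L^{\ell/2}\max(|I|,|I'|)^{2-\ell/2}}.$$

**Step 4 (Window counts).** Cover $(0,1)$ by at most $n$ disjoint consecutive cells of length $L/n$. Let $\rho L$ be the largest number of the $Z_i$ in one cell. Each count is binomial with mean at most $\bar fL$, so $\mathbb Ee^{\rho L}\le ne^{2\bar fL}\le C^L$.

A window with $h\ge L/n$ meets at most $4nh/L$ cells, so it contains at most $4\rho nh$ observations. By Steps 2 and 3, the powers of $nh$ and $L$ cancel:

$$Q_S\le\mathrm{TV}(K)^2R\,(4\rho)^{2-\ell/2}\le CRe^{\rho}.$$

Therefore $\mathbb EQ_S^L\le C^Le^{4L}\,\mathbb Ee^{\rho L}\le C^L$. ∎

## Appendix D. Gaussian Approximation

We prove Lemma 8. Nazarov's inequality (Nazarov, 2003; see Chernozhukov et al., 2017, Theorem 1) states that a centered Gaussian vector $G\in\mathbb R^q$ with all variances at least $\sigma^2>0$ satisfies

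$$\mathbb P\big(t<\max_uG_u\le t+\varepsilon\big)\le\frac\varepsilon\sigma\big(\sqrt{2\log q}+2\big)\qquad(t\in\mathbb R,\ \varepsilon>0).$$

This gives the Lipschitz claim.

Put $\kappa_0=(L^7/m)^{1/8}$, $\varepsilon=\kappa_0/\sqrt L$ and $\beta=L/\varepsilon$, so that $1/\varepsilon\le\beta\le\sqrt m$. Let $\Lambda(x)=\beta^{-1}\log\sum_ue^{\beta x_u}$. Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set $\Psi=\chi((\Lambda-t)/\varepsilon)$. Then

$$\mathbb 1\{\max_ux_u\le t-4\varepsilon\}\le\Psi(x)\le\mathbb 1\{\max_ux_u\le t+\varepsilon\}.$$

By the Lipschitz claim, it suffices to show $|\mathbb E\Psi(\sum_iV_i)-\mathbb E\Psi(G)|\le C\kappa_0$ for all $t$, where $G\sim N(0,\Gamma')$ is independent of the $V_i$.

The $r$-th derivative of $\Lambda$ at $x$, in given directions, is $\beta^{r-1}$ times their joint cumulant under the probability weights $\gamma_u(x)=e^{\beta(x_u-\Lambda(x))}$. With Hölder's inequality, this gives

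$$\sum_{u,u'}|\partial_{uu'}\Psi|\le\frac{C\beta}\varepsilon,\qquad \big|\nabla^3\Psi(x)[v,v',v'']\big|\le\frac{C\beta^2}\varepsilon\sum_u\gamma_u(x)\big(|v_u|^3+|v_u'|^3+|v_u''|^3\big).$$

Also, $\gamma_u(x+v)\le C\gamma_u(x)$ whenever $\|v\|_\infty\le C_0/\sqrt m$.

For $\theta\in(0,1)$, let $U=\sqrt\theta\sum_iV_i+\sqrt{1-\theta}\,G$. Gaussian integration by parts gives

$$2\frac{d}{d\theta}\mathbb E\Psi(U)=\theta^{-1/2}\sum_i\mathbb E\,\nabla\Psi(U)[V_i]-\mathbb E\langle\nabla^2\Psi(U),\Gamma'\rangle.$$

Let $U_i=U-\sqrt\theta V_i$, which is independent of $V_i$, and let $V_i'$ be a fresh independent copy of $V_i$. Two Taylor expansions about $U_i$ give

$$\theta^{-1/2}\,\mathbb E\,\nabla\Psi(U)[V_i]=\mathbb E\,\nabla^2\Psi(U_i)[V_i,V_i]+O(\zeta)=\mathbb E\,\nabla^2\Psi(U)[V_i',V_i']+O(\zeta),$$

where, by independence,

$$\zeta=\frac{\beta^2}\varepsilon\sum_u\mathbb E\gamma_u(U_i)\,\mathbb E|V_{iu}|^3\le\frac{C\beta^2}{\varepsilon n\sqrt m}.$$

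The main terms sum over $i$ to $\mathbb E\langle\nabla^2\Psi(U),\Gamma\rangle$. Hence

$$\Big|\frac d{d\theta}\mathbb E\Psi(U)\Big|\le\frac{C\beta}\varepsilon\sqrt{\frac Lm}+\frac{C\beta^2}{\varepsilon\sqrt m}=C\Big(\frac{\kappa_0^2}L+\kappa_0\Big).$$

Integrating over $\theta$ finishes the proof. ∎

## Appendix E. Proof of Proposition 4

Throughout, $Z$ is uniform and each $f_a$ is the identity.

For (a) and (b), take $\Sigma\equiv I$, $h=n^{-1/4}$ and $d$ divisible by $3$. Let the non-edges be $\{3v-2,3v-1\}$ for $v\le d/3$. Here $\mathbb EN_{ab}=0$, so the proof of Theorem 3 gives $r_{1n}=C\lambda$ on all of $(0,1)$, with probability at least $1-1/d$. With $\Phi$ the standard normal distribution function,

$$A_u(x)=\pi\,\mathbb E[K_h(Z-z)]\,(2\Phi(x_j)-1)(2\Phi(x_k)-1).$$

So the variance condition holds for all $z$ and all $j\ne k$.

At one interior point, the $J_u$ for distinct non-edges are uncorrelated, with variance $\sigma^2=\frac{\pi^2}9\int K^2$. For that single point, the function $F$ of Appendix B.2 is the law of the maximum of $d/3$ independent $N(0,\sigma^2)$ variables. This maximum is $b_d+O_P((\log d)^{-1/2})$ for constants $b_d\sim\sigma\sqrt{2\log d}$.

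**(a)** Take $\widehat\Omega=I$ and $\log d\asymp(\log n)^2$. Then $r_{2n}=0$, $r_{3n}=r_{1n}$, and the scaling conditions of LKL hold with $\epsilon=1/8$. Applying Appendix B.2 at the single point $z_L$ shows that $W\ge c\log n$ with probability tending to one.

On the other hand, $|\widehat\Sigma^B_{jk}|\le1$. So (7), and its single-point version in their equation (19), are at most $2\sqrt m\sup_z|\mathbb U_n^\xi[\omega]|$. This does not depend on $d$. By Lemma 6, applied to the first two coordinates only, it is at most $C\sqrt{\log n}$ with probability at least $1-1/n$. Hence $W$ exceeds their critical value with probability tending to one.

**(b)** Take $z_L=z_U$, $\log d\asymp n^{1/20}$ and $r=m^{-1/4}L^{-1/8}$. Let $\widehat\Omega_{3v}=e_{3v}$, and let $\widehat\Omega_a=e_a+re_{3v}$ for $a\in\{3v-2,3v-1\}$. Since $\lambda=o(r)$, we may take $r_{2n}=r$ and $r_{3n}=2r$. The conditions of LKL hold with $\epsilon=1/80$.

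Compare this with the choice $\widehat\Omega=I$, for which $\kappa\to0$. Every score increases by $r^2+O(r\lambda)$, while $W^B$ changes by $O(\sqrt m\,r\lambda)=o(L^{-1/2})$. Appendix B.2 therefore gives

$$W=b_d+(1+o_P(1))L^{-1/4},\qquad \widehat c_\alpha=b_d+O_P(L^{-1/2}).$$

So the test rejects with probability tending to one.

For the claim about $p_n$, let $\widehat\Omega=0$ on an event of probability $p_n$, and $\widehat\Omega=\Omega$ elsewhere. On that event $W=\widehat c_\alpha=0$ and the test accepts. Letting $\alpha\to1$ shows that the left side of (10) is at least $p_n$.

**(c)** Take $d=2$, $\Sigma_{12}(t)=t/2$, $h=n^{-1/5}$ and $z=h^2$. By (12), $\mathbb EN_{12}\asymp h$. By Lemmas 5 and 6, $D\asymp1$ and $|N_{12}-\mathbb EN_{12}|\le C\lambda=o(h)$ with probability tending to one. Thus $|\widehat\Sigma_{12}(z)-\Sigma_{12}(z)|\ge cn^{-1/5}$, whereas the bound without the boundary term is $O(n^{-2/5}\sqrt{\log n})$. ∎
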